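\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BR}{\mathsf{BR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}
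\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{The Optimal Best-Response Complexity\\ of Low-Dimensional Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large zero-sum games are often solved by repeatedly computing a best response to a mixture of the opponent's known actions. Okoroafor, Kleinberg and Kim showed that low-dimensional structure in the payoff makes equilibrium computation oracle-efficient. Their algorithm, like cutting-plane methods, relies on an oracle that optimizes in directions which need not correspond to any strategy of the opponent.

This paper determines how many calls are needed when only best responses are available. Our main result is a deterministic algorithm that finds an $\eps$-equilibrium of any game of rank $k$ with $O(k\log(k/\eps))$ best responses and polynomially many arithmetic operations. It sees only the payoffs between actions it has discovered. Every algorithm needs $\Omega(k\log(1/\eps))$ calls, so the bound is optimal up to a constant whenever $\eps\le k^{-\Omega(1)}$. The same upper bound holds for convex-concave games in dimension $k$, whose rank may be infinite. As a corollary, stochastic saddle-point problems are solved from $m$ samples with $O(m\log m)$ best responses. We also prove a sharp threshold for inexact oracles: if one oracle has small constant error, polynomially many calls suffice exactly when the error of the other is below $1/k$, up to polylogarithmic factors. Technically, we solve the game on a cone that extrapolates the known actions, and show that every oracle answer, inside the cone or outside, makes progress on one volume.
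\end{abstract}

\section{Introduction}

Many learning problems are games between two classes of functions that are too large to enumerate. The operation available in such a game is the best response: fix a mixture of the opponent's actions and train against it. Fictitious play \citep{brown}, the double oracle algorithm \citep{mcmahan} and policy-space response oracles \citep{lanctot} are built from this operation. Without further structure it is weak. A game with $N$ actions per player can require time $\tilde\Omega(\sqrt N)$ even when best responses take unit time \citep{hazankoren}.

\citet{okk} identified a useful kind of structure. They consider stochastic games with payoff $\E_x[u(h(x),r(x))]$, where the players choose functions $h\in\Hcal$ and $r\in\Rcal$ and $u$ is convex-concave. On $m$ samples, an action is a point of $[0,1]^m$, however large the classes are. They use hybrid online learning to solve these games with polynomially many oracle calls. Their calls to $\Hcal$, however, minimize linear functions chosen by a regularized learner, which is a stronger operation than responding to the opponent.

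The distinction is substantial. A best-response algorithm can only ask about the convex hull of the actions it has seen, and it can only enlarge that hull through the answers. It cannot query the center of a localization set, as a cutting-plane method would. Both fictitious play and double oracle can take exponentially many steps in the dimension \citep{daskalakispan,zhangsandholm}.

We show that the restriction nevertheless costs essentially nothing. Best responses solve a $k$-dimensional game with $O(k\log(k/\eps))$ calls, the number of separation queries that the cutting-plane method of \citet{vaidya} spends on a single $k$-dimensional convex program.

\subsection{Problem Formulation}

A game is a function $U:\Hcal\times\Rcal\to[0,1]$ on arbitrary action sets. The player $\Hcal$ minimizes and $\Rcal$ maximizes. The \emph{rank} of the game is the dimension of the span of the functions $U(\cdot,r)$. We extend $U$ bilinearly to finitely supported mixtures, and call $(p,q)$ an \emph{$\eps$-equilibrium} if
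\[
\gap(p,q)=\sup_{r\in\Rcal}U(p,r)-\inf_{h\in\Hcal}U(h,q)\le\eps .
\]
The algorithm is given one action of each player. An action is \emph{known} if it was given or has been returned by an oracle. The algorithm may do the following.
\begin{enumerate}
\item Submit a mixture $p$ of known actions of $\Hcal$, and receive $r$ with $U(p,r)\ge\sup_{r'}U(p,r')-\delta_\Rcal$.
\item Submit a mixture $q$ of known actions of $\Rcal$, and receive $h$ with $U(h,q)\le\inf_{h'}U(h',q)+\delta_\Hcal$.
\item Read $U(h,r)$ for known $h$ and $r$.
\end{enumerate}
It must output mixtures of known actions. Operations of the first two kinds are \emph{calls}. The errors $\delta_\Hcal,\delta_\Rcal$ are zero unless stated otherwise, and the oracles may choose adversarially among valid answers. Running time counts arithmetic operations, comparisons and square roots on real numbers. Throughout, $k\ge1$ and $0<\eps\le1/2$, and $c_0,C_0$ denote positive absolute constants.

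\subsection{Overview of Results}

Our main result is an algorithm with nearly linear dependence on the rank and logarithmic dependence on the accuracy.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $\eps$, finds an $\eps$-equilibrium of any game of rank at most $k$ with
\[
O\big(k\log(k/\eps)\big)
\]
calls, in time $\poly(k,\log(1/\eps))$. It is given neither $k$ nor a factorization of $U$. The guarantee continues to hold if $\delta_\Hcal,\delta_\Rcal\le c_0\,\eps/(k\log(k/\eps))$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $\eps\le1/20$. Every randomized algorithm that finds an $\eps$-equilibrium of each game of rank at most $k$ with probability at least $2/3$ makes $\Omega(k\log(1/\eps))$ calls in the worst case.
\end{theorem}

The best-response complexity is therefore $\Theta(k\log(1/\eps))$ for $\eps\le k^{-\Omega(1)}$. For larger $\eps\le 1/20$ the bounds differ by at most a factor $O(\log k)$.

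To illustrate, consider a zero-sum extensive-form game with $n$ leaves. The probability of reaching a leaf is a product of one factor for each player and one for chance, so the rank is at most $n$, with or without perfect recall. Hence $O(n\log(n/\eps))$ best responses suffice, and the algorithm never looks at the tree. \citet{zhangsandholm} asked whether double oracle can be modified to have a polynomial worst-case bound on such games. Theorem~\ref{thm:main} gives a nearly linear bound by changing only the rule that selects the mixtures.

Bilinearity is not essential when the actions come with coordinates. The games in the next theorem generally have infinite rank.

\begin{theorem}\label{thm:convex}
Let $\Hcal\subseteq[0,1]^{n_1}$ and $\Rcal\subseteq[0,1]^{n_2}$ be unknown convex sets, and let $n=n_1+n_2$. Let $U:[0,1]^{n_1}\times[0,1]^{n_2}\to\R$ be a known convex-concave function that is $1$-Lipschitz in the $\ell_\infty$ norm. Suppose the oracles take a convex combination of the opponent's known points and return a best response to that point. Then a deterministic algorithm finds $(h,r)\in\Hcal\times\Rcal$ with $\gap(h,r)\le\eps$ using $O(n\log(n/\eps))$ calls.
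\end{theorem}

This applies to the stochastic games of \citet{okk}. Let $\mathsf{rad}_m$ denote Rademacher complexity on $m$ samples.

\begin{corollary}\label{cor:stochastic}
Let $\Hcal,\Rcal\subseteq[0,1]^{\mathcal X}$ be closed under convex combinations, and let $u:[0,1]^2\to\R$ be convex-concave and $L$-Lipschitz in the $\ell_\infty$ norm. Put $\Fcal=\{x\mapsto u(h(x),r(x)):h\in\Hcal,r\in\Rcal\}$. Given $m\ge2$ i.i.d.\ samples from $\mathcal D$, an algorithm making $O(m\log m)$ best-response calls for the empirical payoff finds, with probability at least $1-1/m$, a pair whose gap for the payoff $\E_{x\sim\mathcal D}[u(h(x),r(x))]$ is at most
\[
4\,\mathsf{rad}_m(\Fcal)+O\big(L\sqrt{\log m/m}\big).
\]
\end{corollary}

For comparison, \citet{okk} reach the same order of error with $O(m^2)$ calls to a linear optimization oracle, assuming the Lipschitz condition only in the first argument.

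Finally, we ask how accurate the oracles must be. One accurate oracle is enough for a polynomial bound, and we determine the accuracy it needs.

\begin{theorem}\label{thm:accuracy}
\begin{enumerate}
\item[(a)] If $\delta_\Hcal\le\eps/4$ and $\delta_\Rcal\le c_0\,\eps/(k\log(k/\eps))$, then $O(k^2\log^3(k/\eps))$ calls suffice to find an $\eps$-equilibrium of any game of rank at most $k$.
\item[(b)] Let $k\ge2$ and $0<\delta_\Rcal\le\delta_\Hcal\le1/4$. Let $D\ge\log_2k$ be an integer with $k\,\delta_\Hcal\delta_\Rcal\ge C_0D^8$. There are a game of rank at most $k$ and oracles with these errors for which every algorithm needs at least $2^D-1$ calls to find a $\frac12$-equilibrium.
\end{enumerate}
\end{theorem}

Fix a constant $\eps$ and let $\delta_\Hcal=\eps/4$. The complexity is polynomial when $\delta_\Rcal$ is a small multiple of $1/(k\log k)$. It is superpolynomial at $\delta_\Rcal=(\log k)^9/k$, and it is $2^{\Omega(k^{\alpha/8})}$ at $\delta_\Rcal=k^{-1+\alpha}$ for fixed $\alpha\in(0,1)$. When the two errors are equal, our results place the threshold between $1/k$ and $1/\sqrt k$ up to logarithms. We leave its location open.

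\subsection{Technical Overview}

We pass to a symmetric game with antisymmetric payoff $\omega$, and work with an unnormalized population $z$ of actions. Let $V(z)=\sup_w\omega(w,z)$. It suffices to grow the mass of $z$ to order $1/\eps$ while keeping $V(z)$ bounded. The basic observation, which also underlies the analysis of continuous-time fictitious play \citep{harris}, is that if $w$ is a best response to $z+\Delta$, then
\begin{equation}\label{eq:basic}
V(z+\Delta)\le V(z)+\omega(w,\Delta).
\end{equation}
A step is therefore free if it does not lose to the response it provokes. The difficulty is that the step must be chosen before the response is known.

Suppose first that actions are vectors and $\omega$ is a known bilinear form. Reweighting the population moves it within an ellipsoid, and we measure progress by the volume of this ellipsoid. We define a circular cone $\Ccal$ around the population with two properties. A short step in any direction \emph{inside} $\Ccal$ increases the volume by a constant factor. Any action \emph{outside} $\Ccal$ can be exchanged into the population, without changing its vector sum, and this also increases the volume by a constant factor.

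We now solve the game whose action set is the whole cone. Its equilibrium is a direction $d\in\Ccal$ that loses to no element of $\Ccal$. This direction need not be a strategy of the real game, but a short step along it is still a reweighting of known actions, so we can submit it to the oracle. If the response lies in $\Ccal$, then \eqref{eq:basic} shows that the step is free, and we take it. Otherwise we stay where we are and exchange the response into the population. Either way, one query buys a constant factor of volume and $V$ does not increase. This is the source of the optimal bound: searching for $d$ with further queries, as in Theorem~\ref{thm:accuracy}(a), loses a factor of $k$.

In Theorem~\ref{thm:main} the vectors are hidden. We use payoffs against a few test actions as coordinates. Whenever the argument above makes a wrong prediction, the error exhibits a new test that is linearly independent of the old ones. This happens at most $2k$ times, and each occurrence costs only a polynomial factor of volume.

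\subsection{Technical Preliminaries}\label{sec:prelim}

\paragraph{Symmetrization}
Let $W=\Hcal\times\Rcal$. For $w=(h,r)$ and $w'=(h',r')$ define
\begin{equation}\label{eq:omega}
\omega(w,w')=U(h',r)-U(h,r').
\end{equation}
This function is antisymmetric and takes values in $[-1,1]$. Functions on $W$ are extended linearly to finitely supported signed measures, and $e_w$ is the unit mass at $w$. A \emph{population} is a nonzero, nonnegative such measure $z$, with mass $|z|$. If $p,q$ are the marginals of $z/|z|$, then
\[
V(z):=\sup_{w\in W}\omega(w,z)=|z|\gap(p,q).
\]
One call to each oracle gives a pair $\BR(z)\in W$ with $\omega(\BR(z),z)\ge V(z)-(\delta_\Hcal+\delta_\Rcal)|z|$. If $U$ has rank at most $k$, the constant $1$ and the functions $\omega(v,\cdot)$ span a space of dimension at most $2k+1$.

\paragraph{Volume}
A \emph{feature map} is a function $\phi:W\to[-1,1]^j$ whose first coordinate is identically $1$. With $\|\cdot\|$ the Euclidean norm, define
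\[
\vol_\phi(z)=\max\Big\{\Big|\det\sum_w z(w)\,\phi(w)\theta_w^\top\Big| \;:\; \theta_w\in\R^j,\ \|\theta_w\|\le1\Big\}.
\]
The volume is nondecreasing in $z$. If it is positive, the coordinates of $\phi$ are linearly independent functions. Each row of the matrix has norm at most $|z|$, so Hadamard's inequality gives
\begin{equation}\label{eq:hadamard}
\vol_\phi(z)\le|z|^j .
\end{equation}

\paragraph{Lewis Matrices}
An invertible matrix $P$ is a \emph{Lewis matrix} for $(z,\phi)$ if the vectors $a(w)=P\phi(w)$ satisfy
\begin{equation}\label{eq:lewis}
\sum_w z(w)\,\frac{a(w)a(w)^\top}{\|a(w)\|}=I .
\end{equation}
Existence is due to \citet{lewis}, and the iteration we use for computation is due to \citet{cohenpeng}. Appendix~\ref{app:lewis} proves the following version.

\begin{lemma}\label{lem:lewis}
If $\vol_\phi(z)>0$, then a Lewis matrix $P$ exists, and $\vol_\phi(z)=1/|\det P|$ for every such $P$. Given $\kappa\in(0,1)$, one can compute a population $\tilde z$ with $z\le\tilde z\le(1+\kappa)z$ and a Lewis matrix $\tilde P$ for $(\tilde z,\phi)$. The running time and $\log\|\tilde P\|_F$ are bounded by a polynomial in $|\supp z|$, $\log(1/\kappa)$, $\big|\log|z|\big|$ and $|\log\vol_\phi(z)|$.
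\end{lemma}

\subsection{Comparison to Prior Work}

Our starting point is the application to games in \citet{okk}. For online binary classification, \citet{buzaglohazan} have since removed that paper's constraint on the adversary. Their algorithm also calls an oracle with weights of its own choosing. If a factorization is known and both action sets admit linear optimization in all directions, polynomial bounds follow from the equivalence of optimization and separation \citep{gls}. Our model provides neither resource.

In the best-response model, \citet{daskalakispan} and \citet{zhangsandholm} prove exponential lower bounds for fictitious play and double oracle under adversarial tie-breaking. Anytime double oracle \citep{anytime} never increases the gap, but its iteration bound is the number of pure strategies. \citet{assos} obtain bounds exponential in the Littlestone dimension. A recent preprint uses interior mixtures to get around an exponential lower bound for double oracle \citep{interior}. The algorithms of \citet{bosansky} and \citet{xdo} take polynomially many iterations on extensive-form games, but they recombine strategies inside the game tree. We know of no earlier algorithm in our model that attains the bound of Theorem~\ref{thm:main}.

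Several of our tools have precedents. Volume potentials are central to cutting-plane methods \citep{vaidya}, and Lewis weights have been used to build barriers \citep{leesidford}. Exchanging an oracle answer into a set to increase a determinant is the idea behind barycentric spanners \citep{awerbuch}. Determinants have also served as a measure of population diversity \citep{perez}. Our contribution is the pairing of the two volume-increasing moves with the equilibrium of the extrapolated cone. Theorem~\ref{thm:lower} is an adaptation of the lower bounds for convex minimization of \citet{ny} and \citet{bgp}. Theorem~\ref{thm:accuracy}(b) starts from the game in which the larger number wins, used by \citet{zhangsandholm}, and from its low approximate rank \citep{alsv}. It also uses the greedy load-balancing argument of \citet{anr}.

\section{Solving Games with Optimally Many Best Responses}

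Section~\ref{sec:moves} develops the moves and states the algorithm. Section~\ref{sec:mainproof} proves Theorem~\ref{thm:main}.

\subsection{Volume Growth using an Extrapolated Game}\label{sec:moves}

Fix a population $z$, a feature map $\phi$ and a Lewis matrix $P$. We use the notation
\begin{equation}\label{eq:notation}
\begin{gathered}
a(w)=P\phi(w),\qquad \theta_w=\frac{a(w)}{\|a(w)\|},\qquad \mu=\sum_wz(w)a(w),\\
\Ccal=\big\{u\in\R^j:\ip{\mu}{u}\ge\tfrac12\|u\|\big\},\qquad (Qu)(w)=z(w)\ip{\theta_w}{u},\qquad \rho_w=e_w-Qa(w).
\end{gathered}
\end{equation}
The signed measure $Qu$ is a reweighting of the population. The residual $\rho_w$ is the difference between $w$ and the reweighting that imitates its features. We fix the step size $\eta=1/16$.

\begin{lemma}\label{lem:basic}
For all $u\in\R^j$ and $w\in W$,
\[
a(Qu)=u,\qquad \|Qu\|_1\le|z|\,\|u\|,\qquad \phi(\rho_w)=0,\qquad \|a(w)\|\ge 1/|z|,\qquad\|\mu\|\ge1 .
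\]
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:lewis}, the second is immediate, and the third follows from the first. Since $\phi$ has a constant coordinate, there is a vector $b$ with $\ip{b}{a(w)}=1$ for all $w\in W$. By \eqref{eq:lewis}, $\|b\|^2=\sum_wz(w)\ip{b}{\theta_w}\le|z|\,\|b\|$, so $\|b\|\le|z|$. The last two claims follow from $\ip{b}{a(w)}=1$ and $\ip{b}{\mu}=|z|$.
\end{proof}

\begin{lemma}[Three moves]\label{lem:moves}
\begin{enumerate}
\item[(i)] \emph{Advance.} If $\|d\|\le1$ and $\ip{\mu}{d}\ge1/8$, then $z'=z+\eta Qd$ is a population and $\vol_\phi(z')\ge e^{1/256}\vol_\phi(z)$.
\item[(ii)] \emph{Exchange.} If $a(w)\notin\Ccal$, then $z''=z+\eta\rho_w/\|a(w)\|$ is a population, $\phi(z'')=\phi(z)$, and $\vol_\phi(z'')\ge e^{1/256}\vol_\phi(z)$.
\item[(iii)] \emph{Extend.} For any $w\in W$, $\psi:W\to[-1,1]$ and $\tau>0$,
\[
\vol_{(\phi,\psi)}(z+\tau e_w)\ge\tau\,|\psi(\rho_w)|\,\vol_\phi(z).
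\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) and (ii) the new measure is at least $(1-\eta)z$, so it is a population. Lemma~\ref{lem:basic} gives $\phi(z'')=\phi(z)$.

Put $\lambda_v=z(v)\|a(v)\|$, so that $\sum_v\lambda_v\theta_v\theta_v^\top=I$. Define $S(u)=\sum_v\lambda_v\ip{\theta_v}{u}\theta_v\theta_v^\top$. Then $\tr S(u)=\ip{\mu}{u}$. For symmetric $X$, Cauchy--Schwarz gives
\[
\tr(S(u)X)\le\Big(\sum_v\lambda_v\ip{\theta_v}{u}^2\Big)^{1/2}\Big(\sum_v\lambda_v\|X\theta_v\|^2\Big)^{1/2}=\|u\|\,\|X\|_F ,
\]
so $\|S(u)\|_F\le\|u\|$. Use the vectors $\theta_v$ of \eqref{eq:notation} in the definition of the new volume. By Lemma~\ref{lem:lewis}, the ratio of the new volume to the old is at least $\det(I+X)$, where
\[
X=\eta S(d)\ \text{ in (i)},\qquad X=\eta\big(\theta_w\theta_w^\top-S(\theta_w)\big)\ \text{ in (ii)}.
\]
For symmetric $X$ with $\|X\|_F\le1/2$ we have $\log\det(I+X)\ge\tr X-\|X\|_F^2$. In (i) this is at least $\eta/8-\eta^2=1/256$. In (ii) we have $\ip{\mu}{\theta_w}<1/2$, so it is at least $\eta/2-4\eta^2=1/64$.

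For (iii), assign to each $v$ in the new support the vector
\[
\frac{\big(z(v)\theta_v,\ \tau\one[v=w]\big)}{z(v)+\tau\one[v=w]},
\]
which has norm at most $1$. Writing $\psi Q$ for the row vector representing $u\mapsto\psi(Qu)$, the resulting matrix is
\[
\begin{pmatrix}P^{-1}&\tau\phi(w)\\ \psi Q&\tau\psi(w)\end{pmatrix}.
\]
Its determinant is $\det(P^{-1})\,\tau\,\big(\psi(w)-\psi(QP\phi(w))\big)=\det(P^{-1})\,\tau\,\psi(\rho_w)$.
\end{proof}

The next lemma solves the game on the cone by a sequence of linear systems.

\begin{lemma}[Equilibrium of the cone]\label{lem:cone}
Let $J$ be an antisymmetric $j\times j$ matrix and let $\xi>0$. In time $O(j^3\log(2+(1+\|J\|_F)/\xi))$ one can find $d$ with $\|d\|\le1$, $\ip{\mu}{d}\ge1/8$, and
\[
u^\top Jd\le\xi\|u\|\qquad\text{for all }u\in\Ccal .
\]
\end{lemma}

\begin{proof}
For $\sigma>0$ let $d_\sigma=(\frac12I-\sigma J)^{-1}\mu$. Antisymmetry gives
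\[
\ip{\mu}{d_\sigma}=\tfrac12\|d_\sigma\|^2,\qquad \|d_\sigma\|^2=\mu^\top\big(\tfrac14I+\sigma^2J^\top J\big)^{-1}\mu .
\]
Start at $\sigma=1/(2+2\|J\|_F)$, where $\|d_\sigma\|>1$ because $\|\mu\|\ge1$. Double $\sigma$ until $\|d_\sigma\|\le1$ or $\sigma\ge1/\xi$, and output $d=d_\sigma/\max\{1,\|d_\sigma\|\}$. A doubling divides $\|d_\sigma\|$ by at most $2$. So $\|d_\sigma\|\ge1/2$ at the end, and $\ip{\mu}{d}\ge1/8$. For $u\in\Ccal$,
\[
\sigma\,u^\top Jd_\sigma=\tfrac12\ip{u}{d_\sigma}-\ip{\mu}{u}\le\tfrac12\|u\|\,(\|d_\sigma\|-1).
\]
If $\|d_\sigma\|\le1$, the right side is nonpositive. Otherwise $u^\top Jd\le\|u\|/(2\sigma)\le\xi\|u\|$.
\end{proof}

\paragraph{Overview of Algorithm~\ref{alg:main}}
Each round proposes an advance along the equilibrium of the cone, and accepts it if the response gains little from the step. If the advance is rejected and the response lies outside the cone, the round proposes an exchange and checks it in the same way. If neither move is made, the features have mispredicted a payoff, and the round adds a feature. All quantities are computed from payoffs between known actions.

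\begin{algorithm}[ht]
\caption{Best Responses with Cone Extrapolation}\label{alg:main}
\begin{algorithmic}[1]
\Require accuracy $\eps$, number of rounds $T$, initial pair $w_0\in W$
\State $\tau\gets1/T$, \ $z\gets e_{w_0}$, \ $\phi\gets(1)$
\For{$T$ rounds}
\State Apply Lemma~\ref{lem:lewis} with $\kappa=\eps\tau/10$. Set $z\gets\tilde z$ and $P\gets\tilde P$, and form \eqref{eq:notation}.\label{line:round}
\State Define $J$ by $u^\top Ju'=\omega(Qu,Qu')$. Compute $d$ by Lemma~\ref{lem:cone} with $\xi=\tau/(\sqrt j\,\|P\|_F)$.\label{line:cone}
\State $z'\gets z+\eta Qd$, \ $w\gets\BR(z')$
\If{$\omega(w,z'-z)\le\tau$} $z\gets z'$ and go to line~\ref{line:stop} \Comment{advance}\label{line:advance}
\EndIf
\If{$a(w)\in\Ccal$} choose $v\in\supp z$ maximizing $|\omega(v,\rho_w)|$\label{line:test}
\Else
\State $z''\gets z+\eta\rho_w/\|a(w)\|$, \ $v\gets\BR(z'')$
\If{$\omega(v,z''-z)\le\tau$} $z\gets z''$ and go to line~\ref{line:stop} \Comment{exchange}
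\EndIf
\EndIf
\State $\phi\gets(\phi,\omega(v,\cdot))$, \ $z\gets z+\tau e_w$ \Comment{extend}
\If{$|z|\ge4/\eps$} \Return the marginals of $z/|z|$\label{line:stop}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[A wrong prediction yields a new feature]\label{lem:extend}
Whenever Algorithm~\ref{alg:main} extends $\phi$, we have $|\omega(v,\rho_w)|\ge\tau/|z|$.
\end{lemma}

\begin{proof}
Suppose $a(w)\in\Ccal$. Since $\|a(w)\|\le\sqrt j\,\|P\|_F$, Lemma~\ref{lem:cone} gives $\omega(Qa(w),Qd)=a(w)^\top Jd\le\tau$. The advance was rejected, so $\omega(w,Qd)>16\tau$. Hence $\omega(\rho_w,Qd)>15\tau$. The claim follows because $Qd$ is supported on $\supp z$ and $\|Qd\|_1\le|z|$.

Suppose $a(w)\notin\Ccal$. The exchange was rejected, so $\omega(v,\rho_w)>16\tau\|a(w)\|\ge\tau/|z|$ by Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

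\begin{proof}
We first analyze Algorithm~\ref{alg:main} for a fixed $T$, assuming $\delta_\Hcal,\delta_\Rcal\le\eps/(10T)$.

\emph{Mass.} Every round starts with $|z|<4/\eps$. Line~\ref{line:round} multiplies the mass by at most $1.05$. An advance multiplies it by at most $17/16$, an exchange preserves it, and an extension adds $\tau\le1/(2\eps)$. So every population that occurs, including those only queried, has mass at most $5/\eps$. The error of each application of $\BR$ is therefore at most $\tau$.

\emph{Correctness.} Initially $V(z)\le1$. Adding a nonnegative measure increases $V$ by at most its mass, so line~\ref{line:round} and an extension each increase $V$ by at most $\tau$. For an accepted advance,
\[
V(z')\le\omega(w,z')+\tau\le\omega(w,z)+2\tau\le V(z)+2\tau .
\]
The same calculation applies to an accepted exchange. Thus $V(z)\le1+3\tau T=4$ throughout. Any output has gap $V(z)/|z|\le\eps$.

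\emph{Termination.} The volume starts at $1$, and line~\ref{line:round} does not decrease it. By Lemma~\ref{lem:moves}, an advance or an exchange multiplies it by at least $e^{1/256}$. By Lemmas~\ref{lem:moves} and~\ref{lem:extend}, an extension multiplies it by at least $\tau^2/|z|\ge\eps/(5T^2)$. In particular the volume stays positive. The coordinates of $\phi$ are therefore linearly independent, so $j\le2k+1$ and there are at most $2k$ extensions. If the algorithm completes $T$ rounds, \eqref{eq:hadamard} gives
\begin{equation}\label{eq:count}
\frac{T-2k}{256}-2k\log\frac{5T^2}{\eps}\le(2k+1)\log\frac5\eps .
\end{equation}
This fails for all $T\ge T_0:=Ck\log(k/\eps)$ if $C$ is a large absolute constant. So the algorithm returns whenever $T\ge T_0$.

\emph{Cost.} Run the algorithm with $T=1,2,4,\dots$ until it returns. Every value used is at most $2T_0$, so the assumption on the errors holds if $c_0$ is small. A round makes at most four calls, for a total of $O(T_0)$. In every round, $|\supp z|\le T+1$, $\|J\|_F\le j|z|^2$, $(15/16)^T\le|z|\le5/\eps$, and $|\log\vol_\phi(z)|=O(T\log(T/\eps))$. Lemmas~\ref{lem:lewis} and~\ref{lem:cone} then give the running time.
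\end{proof}

\begin{remark}
Exact low rank is not needed. Suppose $U$ differs from a function of rank $k$ by at most $\nu=\eps^2/(200T^3)$ everywhere. The matrices in the definition of the volume have norm at most $\sqrt j\,|z|$, where $j\le2T$. All but $2k+1$ of their singular values are at most $2\nu\sqrt j\,|z|\le e^{-1}\eps/(5T^2)$. Each extension after the first $2k$ therefore lowers the upper bound on the log-volume by at least $1$ more than it lowers the lower bound. So \eqref{eq:count} holds with $5\sqrt{2T}/\eps$ in place of $5/\eps$ on the right, and $T=O(k\log(k/\eps))$ rounds still suffice.
\end{remark}

\section{Lower Bounds and Inexact Oracles}\label{sec:limits}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $n=k-1$ and let $M\ge1$ be the largest integer with $9^{-M}>2\eps$. Draw independent uniform signs $s_{i,\ell}$ for $i\le n$ and $\ell\le M$, and put $m_{i,\ell}=\sum_{\ell'\le\ell}s_{i,\ell'}3^{-\ell'}$. Let $\Hcal=[-\frac12,\frac12]^n$. Let $\Rcal$ consist of the zero function, which is the initial action, and the affine functions
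\[
g_{i,\ell}(y)=3^{-\ell}\big(\tfrac12 3^{-\ell}-s_{i,\ell}(y_i-m_{i,\ell-1})\big).
\]
The payoff $U(y,g)=\frac12+g(y)$ lies in $[0,1]$ and has rank at most $k$. A mixture over $\Hcal$ acts through its mean. Every $g\in\Rcal$ is nonpositive at the point $(m_{i,M})_i$, so the mean $y$ of an $\eps$-equilibrium satisfies $g_{i,\ell}(y)\le\eps$ for all $i,\ell$.

Define $G_{i,\ell}(y)=3^{-\ell}(\frac123^{-\ell}+|y_i-m_{i,\ell-1}|)$. It depends only on the first $\ell-1$ signs of row $i$. It is at least $g_{i,\ell}(y)$, with equality for at least one value of $s_{i,\ell}$. Also
\[
G_{i,\ell+1}(y)\le3^{-\ell-1}\big(\tfrac76 3^{-\ell}+|y_i-m_{i,\ell-1}|\big)\le G_{i,\ell}(y).
\]

The oracle for $\Rcal$ reveals the signs of each row in order, as needed. On a query with mean $y$, call $G_{i,\ell}(y)$ the \emph{bound} of row $i$ if $s_{i,\ell}$ is its first unrevealed sign. This bounds every unrevealed function of the row at $y$. While some bound exceeds the values of all revealed functions, including zero, the oracle reveals the next sign of a row with the largest bound. It then returns the best revealed function, which is an exact best response.

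Each revealed function attains its bound with conditional probability at least $1/2$, and this ends the loop. So a call reveals at most two signs in expectation. Payoff queries, and the oracle for $\Hcal$ with a fixed tie-breaking rule, involve only revealed functions.

After at most $t$ calls, all $nM$ signs have been revealed with probability at most $2t/(nM)$. Otherwise, take the first unrevealed sign $s_{i,\ell}$ of some row. With conditional probability at least $1/2$, the output has $g_{i,\ell}(y)=G_{i,\ell}(y)\ge\frac129^{-M}>\eps$. The success probability is thus at most $\frac12+t/(nM)$, which forces $t\ge nM/6$.
\end{proof}

\subsection{The Accuracy Threshold}

We describe the ideas behind Theorem~\ref{thm:accuracy} here, and give the full proof in Appendix~\ref{app:accuracy}. For part (a), we keep a population for $\Hcal$ only and search for the direction $d$ by cutting planes, using the accurate oracle. If the search fails, it produces a mixture that beats the whole cone. Even a crude response to that mixture lies outside the cone or exposes a new feature.

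For part (b), we approximate the game in which the larger number wins by a game of low rank. We want the oracles to reveal the numbers one at a time, but approximation errors can make a distant number a better response than any nearby one. We confine these errors to hash buckets. Each distant action then has a nearby substitute, which receives a small bonus on the affected buckets. Load balancing keeps the accumulated bonuses bounded, even though they are allowed to decay only slowly.

\section{Application to Stochastic Games}

With known coordinates the algorithm becomes simpler, since no features need to be learned. Lemmas~\ref{lem:lewis}, \ref{lem:basic} and~\ref{lem:moves} hold for feature maps on any set, and we apply them to the cube. Apart from one call to each oracle, a round computes a Lewis matrix and solves an explicit convex-concave problem that does not involve $\Hcal$ or $\Rcal$.

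\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Define $\omega$ on $[0,1]^n\times[0,1]^n$ by \eqref{eq:omega}. It is antisymmetric, bounded by $1$, concave in its first argument, and convex and $2$-Lipschitz in its second. Let $g(y)=\sup_{w\in W}\omega(w,y)$, which is the gap of $y$ when $y\in W$. For a population $z$ on the cube with mean $\bar z$, redefine $V(z)=|z|\,g(\bar z)$. Use the feature map $\phi(y)=(1,y)$.

Let $T=\lceil Cn\log(n/\eps)\rceil$ and $\beta=\eps/(20T)$. Form $n$ auxiliary points of the cube by changing each coordinate of $w_0$ in turn by $\pm\beta$. Start with weight $1/(n+1)$ on $w_0$ and on each auxiliary point. Then $V(z)\le1$ and $\vol_\phi(z)\ge\beta^n/(n+1)^{n+1}$.

The auxiliary points need not be actions. Let $\hat z$ be the mean of $z$ after moving their weight to $w_0$. It is a convex combination of known pairs, and $\|\hat z-\bar z\|_\infty\le\beta$. Let $\BR(z)$ be the pair of best responses to $\hat z$. Then
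\begin{equation}\label{eq:convexbr}
\omega(\BR(z),\bar z)\ge g(\bar z)-4\beta .
\end{equation}

In each round, take a Lewis matrix and put $\Kcal=\{y\in[0,1]^n:a(y)\in\Ccal\}$. This set is compact and convex. It contains $\bar z$, because $a(\bar z)=\mu/|z|$ and $\|\mu\|\ge1$. By the minimax theorem and $\omega(y,y)=0$, there is $y^*\in\Kcal$ with $\omega(y,y^*)\le0$ for all $y\in\Kcal$. Set
\[
z'=z+\eta Q\theta_{y^*},\qquad \alpha=\eta/\|a(y^*)\|,\qquad w=\BR(z').
\]
By Lemma~\ref{lem:basic}, $\phi(z')=\phi(z)+\alpha\phi(y^*)$. If $w\in\Kcal$, advance to $z'$. Convexity and \eqref{eq:convexbr} give
\[
V(z')\le|z|\,\omega(w,\bar z)+\alpha\,\omega(w,y^*)+4\beta|z'|\le V(z)+4\beta|z'| .
\]
If $w\notin\Kcal$, perform the exchange of Lemma~\ref{lem:moves}(ii). It preserves $\phi(z)$ and hence $V(z)$. Stop when $|z|\ge4/\eps$, and output $\hat z$.

The mass never exceeds $5/\eps$, and each round multiplies the volume by at least $e^{1/256}$. By \eqref{eq:hadamard}, the number of rounds is at most
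\[
256\Big((n+1)\log\frac{5(n+1)}{\eps}+n\log\frac{20T}{\eps}\Big)<T
\]
if $C$ is large. At the end, $V(z)\le1+T\cdot20\beta/\eps=2$, so $g(\hat z)\le\eps/2+2\beta\le\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stochastic}]
Represent each function by its values on the sample. Both classes become convex subsets of $[0,1]^m$. The empirical payoff, divided by $L$, is convex-concave and $1$-Lipschitz. Theorem~\ref{thm:convex}, with $n=2m$ and $\eps=1/m$, gives a pair with empirical gap at most $L/m$ after $O(m\log m)$ calls.

The functions in $\Fcal$ take values in an interval of length $L$. By the standard Rademacher bound \citep[Theorem 3.3]{mohri}, applied to $\Fcal$ and $-\Fcal$, with probability at least $1-1/m$ the empirical and true means of every $f\in\Fcal$ differ by at most $2\,\mathsf{rad}_m(\Fcal)+L\sqrt{\log(2m)/(2m)}$. The true gap exceeds the empirical gap by at most twice this quantity.
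\end{proof}

\appendix

\section{Deferred Proof from Section~\ref{sec:prelim}}\label{app:lewis}

\begin{proof}[Proof of Lemma~\ref{lem:lewis}]
For a positive definite matrix $M$, write $\ell_w(M)=(\phi(w)^\top M^{-1}\phi(w))^{1/2}$ and
\[
F(M)=\sum_wz(w)\,\frac{\phi(w)\phi(w)^\top}{\ell_w(M)} .
\]
Positive volume implies that $\phi(\supp z)$ spans $\R^j$, so $F(M)$ is positive definite. If $M\preceq tM'$, then $F(M)\preceq\sqrt t\,F(M')$. Hence $F$ contracts by a factor $1/2$ in the complete metric
\[
\mathrm{dist}(M,M')=\min\{s:e^{-s}M'\preceq M\preceq e^sM'\}.
\]
It has a fixed point $M^*$, and any $P$ with $P^\top P=(M^*)^{-1}$ is a Lewis matrix.

Let $P$ be any Lewis matrix. Taking the trace of \eqref{eq:lewis} gives $\sum_wz(w)\|a(w)\|=j$. For any vectors $\theta_w$ of norm at most $1$, the matrix $\sum_wz(w)a(w)\theta_w^\top$ therefore has nuclear norm at most $j$. By the AM--GM inequality, its determinant has absolute value at most $1$. Equality holds for $\theta_w=a(w)/\|a(w)\|$. Thus $\vol_\phi(z)=1/|\det P|$.

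With this choice of $\theta_w$, we have $P^{-1}=\sum_wz(w)\phi(w)\theta_w^\top$. The singular values of $P^{-1}$ are therefore at most $\sqrt j\,|z|$, and their product is $\vol_\phi(z)$. Since $j\le|\supp z|$, their logarithms are polynomially bounded in absolute value. So is $\mathrm{dist}(I,M^*)$.

Iterate $M\gets F(M)$ from $I$ until the ratios $\varrho_w=\ell_w(F(M))/\ell_w(M)$, for $w\in\supp z$, are within a factor $1+\kappa$ of each other. By contraction this takes polynomially many steps. We have
\[
F(M)=\sum_w z(w)\varrho_w\,\frac{\phi(w)\phi(w)^\top}{\ell_w(F(M))}.
\]
So a Cholesky factor $P'$ with $P'^\top P'=F(M)^{-1}$ is an exact Lewis matrix for the weights $z(w)\varrho_w$. Put $\varrho=\min_w\varrho_w$, and output $\tilde z(w)=z(w)\varrho_w/\varrho$ and $\tilde P=\varrho P'$. The previous paragraph, applied to $\tilde z$, bounds $\log\|\tilde P\|_F$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:limits}}\label{app:accuracy}

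\subsection{Proof of Theorem~\ref{thm:accuracy}(a)}

\begin{proof}
Let $\eps'=\eps/4$. For a target $\vartheta\in[0,1]$, we give a procedure that returns either $p$ with $\sup_rU(p,r)\le\vartheta+\eps'$, or $q$ with $\inf_hU(h,q)\ge\vartheta-\eps'$. Any $q$ is valid for the target $0$, and any $p$ is valid for the target $1$. Bisection down to an interval of length $\eps/2$ then gives an $\eps$-equilibrium after $O(\log(1/\eps))$ runs.

The procedure is Algorithm~\ref{alg:main} with accuracy $\eps'$, populations on $\Hcal$, and
\[
\omega(r,h)=U(h,r)-\vartheta,\qquad V(z)=\sup_{r\in\Rcal}\omega(r,z).
\]
Here $\BR$ is the oracle for $\Rcal$, and line~\ref{line:stop} returns $p=z/|z|$. The features $1$ and $\omega(r,\cdot)$ span a space of dimension at most $k+1$. Antisymmetry is no longer available, so we replace lines~\ref{line:cone}--\ref{line:advance} and the choice in line~\ref{line:test}.

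Let $\Kcal=\{d:\|d\|\le1,\ \ip{\mu}{d}\ge1/2\}$, which has nonempty interior because $\|\mu\|\ge1$. Write $f_r(d)=\omega(r,\eta Qd)$. Starting from $\Kcal$, take the centroid $d$ of the current convex set and call $r=\BR(z+\eta Qd)$. If $f_r(d)\le\tau$, advance. Otherwise intersect the set with $\{f_r\le\tau\}$ and repeat, stopping if the volume becomes zero. A halfspace that misses the centroid of a convex body contains at most a $1-1/e$ fraction of its volume \citep{grunbaum}.

Suppose some $d^*\in\Kcal$ has $f_r(d^*)\le\tau/2$ for all returned $r$. Since $|f_r|\le5/\eps'$ on $\Kcal$, the set $(1-\lambda)d^*+\lambda\Kcal$ with $\lambda=\tau\eps'/10$ survives every cut. It has relative volume $\lambda^j$. So after $O(j\log(T/\eps))$ unsuccessful calls no such $d^*$ exists. By the minimax theorem, some mixture $q$ of the returned actions then satisfies $\omega(q,\eta Qd)\ge\tau/2$ for all $d\in\Kcal$.

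Call the oracle for $\Hcal$ on $q$, and let $w$ be its answer. If $\omega(q,w)>0$, then $\inf_hU(h,q)\ge\vartheta-\delta_\Hcal\ge\vartheta-\eps'$, and we return $q$. Otherwise continue at line~\ref{line:test}. If $a(w)\in\Ccal$, then $\theta_w\in\Kcal$, and
\[
\omega(q,\rho_w)\le-\omega(q,Qa(w))\le-8\tau\|a(w)\|\le-\tau/|z| .
\]
We can therefore choose $v\in\supp q$ with $|\omega(v,\rho_w)|\ge\tau/|z|$. The case $a(w)\notin\Ccal$ is unchanged.

The conclusion of Lemma~\ref{lem:extend} thus holds, and the mass, correctness and termination arguments of Section~\ref{sec:mainproof} apply. A run takes $O(k\log(k/\eps))$ rounds, each with $O(k\log(k/\eps))$ calls.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:accuracy}(b)}

Put $N=2^D$, $\gamma=\delta_\Hcal/2$ and $n=\lceil\delta_\Hcal/\delta_\Rcal\rceil$. For $C_0\ge1$ the hypothesis gives $1/\delta_\Rcal\le k\delta_\Hcal$, so $n\le2k\delta_\Hcal^2\le N$. Write $[t]=\{1,\dots,t\}$.

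\begin{lemma}\label{lem:ladder}
There is a finite family of functions $x:[N]\to\R$, each labeled with a \emph{level} in $[N-1]$, such that every level occurs and the following hold.
\begin{enumerate}
\item[(i)] The family spans a space of dimension $O(nD^8/\gamma^2)$.
\item[(ii)] If $x$ has level $t$, then $\|x-\one_{[t]}\|_\infty\le\gamma$.
\item[(iii)] If $x$ has level greater than $t\ge1$, then some $x'$ of level $t$ satisfies $x'\ge x-\gamma/n$ on $[t]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The binary expansion of $t\in[N-1]$ partitions $[t]$ into a set $\Bcal(t)$ of dyadic intervals, with at most one of each length $1,2,\dots,2^{D-1}$. For a fixed interval $B$, the values of $t$ with $B\in\Bcal(t)$ are consecutive.

\emph{Buckets.} For each length, create $4n$ buckets, and join every dyadic interval of that length to $\Delta=3D+6$ independent uniformly random buckets among them. For $1\le b\le n$, the probability that some $b$ intervals have fewer than $2b$ neighbors is at most
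\[
N^b(4n)^{2b}2^{-\Delta b}\le4^{-b}.
\]
These probabilities sum to less than $1$. So, for each length, we can fix a graph in which any $b\le n$ intervals have at least $2b$ neighbors. Let $E_\sigma$ be the union of the intervals joined to bucket $\sigma$. Each point of $[N]$ lies in at most $D\Delta$ of the sets $E_\sigma$.

Let $\zeta=\gamma/(16D^2\Delta)$. Random sign vectors give unit vectors $\xi_B\in\R^{k'}$, with $k'=O(D/\zeta^2)$, such that $|\ip{\xi_B}{\xi_{B'}}|\le\zeta$ for all distinct intervals. For $B$ joined to $\sigma$, define
\[
f_{B,\sigma}=\sum_{B'\text{ joined to }\sigma}\ip{\xi_B}{\xi_{B'}}\one_{B'} .
\]
Intervals of equal length are disjoint, so pointwise
\begin{equation}\label{eq:bucket}
|f_{B,\sigma}-\one_B|\le\zeta\one_{E_\sigma}.
\end{equation}
The functions $f_{B,\sigma}$ and $\one_{E_\sigma}$ span a space of dimension at most $4nD(k'+1)=O(nD^8/\gamma^2)$. Our family will lie in this space, which proves (i).

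\emph{The family.} There is one function for each sequence $t_1>\dots>t_i$ in $[N-1]$, and its level is $t_i$. Process the sequence from left to right, in epochs of $n$ steps. When an interval appears in $\Bcal(t_l)$ for the first time in an epoch, assign it to a neighboring bucket that has received the fewest intervals in this epoch. Break ties by a fixed rule, and keep the assignment until the epoch ends. Let $A_l$ be the set of pairs $(B,\sigma)$ with $B\in\Bcal(t_l)$ and $\sigma$ its current bucket. Put $g_1=0$ and
\[
g_l=\Big(1-\frac1n\Big)g_{l-1}+\zeta\sum_{(B,\sigma)\in A_l\triangle A_{l-1}}\one_{E_\sigma},\qquad
x_l=\sum_{(B,\sigma)\in A_l}f_{B,\sigma}+g_l .
\]
The function of the sequence is $x_i$. Note that $x_l$ depends only on $t_1,\dots,t_l$.

\emph{Proof of (ii).} Fix an epoch and a length. At most $n$ intervals are assigned. Let $b_h$ count those that were the $h$-th to arrive in their bucket. This is also the number of buckets with final load at least $h$. Every neighbor of an interval counted by $b_{h+1}$ has load at least $h$, so $b_h\ge2b_{h+1}$. Hence all loads are at most $\log_2n+1\le D+1$.

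Within an epoch, an assigned pair enters $A_l$ at most once and leaves at most once. In addition, one pair of each length may leave at the first step. So each bucket contributes at most $2(D+1)+1\le5D$ terms per epoch to the recursion for $g$. The discount over a full epoch is $(1-1/n)^n\le1/e$, and $1+\sum_{s\ge0}e^{-s}<3$. Therefore
\[
0\le g_l\le3\cdot5D\cdot\zeta\cdot D\Delta=15D^2\Delta\zeta\le\gamma .
\]
Together with \eqref{eq:bucket}, this gives $\|x_l-\one_{[t_l]}\|_\infty\le D\zeta+15D^2\Delta\zeta\le\gamma$.

\emph{Proof of (iii).} Let $x=x_i$. Append $t_{i+1}=t$ to its sequence, and take $x'=x_{i+1}$. On $[t]$, the indicators $\one_B$ sum to $1$ over $A_i$ and also over $A_{i+1}$. Pairs in $A_i\cap A_{i+1}$ cancel in $x'-x$. By \eqref{eq:bucket}, on $[t]$ we have
\[
x'-x\ge-\zeta\sum_{(B,\sigma)\in A_{i+1}\triangle A_i}\one_{E_\sigma}+g_{i+1}-g_i=-\frac{g_i}{n}\ge-\frac\gamma n.\qedhere
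\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}(b)]
Let $\Hcal=[N]$, let $\Rcal$ be the family of Lemma~\ref{lem:ladder}, and set $U(s,x)=(x(s)+\gamma)/(1+2\gamma)\in[0,1]$. The rank is $O(D^8/(\delta_\Hcal\delta_\Rcal))$, which is at most $k$ if $C_0$ is large. The initial actions are $1$ and a function of level $1$.

Let $t<N$ be the largest known action of $\Hcal$. The oracles keep all known levels at most $t$. The oracle for $\Rcal$ computes an exact best response, and replaces it using (iii) if its level exceeds $t$. Its error is at most $\gamma/n\le\delta_\Rcal$. The oracle for $\Hcal$ returns $t+1$. By (ii), this action pays at most $2\gamma=\delta_\Hcal$ against every known function, so it is a valid answer.

Each call increases $t$ by at most one. As long as $t<N$, deviations to a function of level $t$ and to the action $N$ show that every pair of mixtures of known actions has gap at least $(1-2\gamma)/(1+2\gamma)\ge3/5$. Thus at least $N-1$ calls are needed.
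\end{proof}

\end{document}
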